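\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\newcommand{\bx}{\mathbf{x}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\CL}{\mathrm{CL}}
\newcommand{\MDL}{\mathrm{MDL}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{A Short Proof of Consistency for Partition-wise\\ Regression and Classification Models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A partition-wise model cuts the predictor space into a grid and fits a separate linear, logistic or probit submodel in every region. Cheung, Aue and Lee select the grid by minimum description length, and their main theorem asserts that the numbers and locations of the change points are recovered with probability one. This paper gives a short proof, with the identifiability conditions made explicit. The proof uses convexity and two union bounds, and it needs no rate of convergence for the change points. One argument serves all three submodels and permits variable selection within regions. It also covers logistic regression with an unknown number of change points, which those authors left open.
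\end{abstract}

\section{Introduction}

Fitting simple models on the pieces of a partition is a common way to describe a complicated regression function in interpretable terms. The pieces may be the leaves of a tree \citep{Breiman84} or the cells of a rectangular grid \citep{Oiwa14}. For grids, \citet{CAL16} choose the partition and the submodels together by the minimum description length (MDL) principle. Their Theorem~4.1 asserts strong consistency of the change locations when the numbers of change points are known. Their Theorem~4.2 and its corollary assert that, for normal linear and probit submodels, these numbers are estimated consistently as well.

The hard part of such a result is to exclude spurious change points. A union bound shows that they improve the log-likelihood by $O(\log n)$, but the MDL penalty has the same order and its constant cannot be adjusted. The difficulty does not arise with a heavier penalty, such as a higher power of $\log n$ \citep{Liu97,Do26} or a sufficiently large multiple of $\log n$ \citep{Ding16}. For the Schwarz penalty, \citet{Yao88} first locates the true change points accurately and then bounds the gain from the extra ones. \citet{AueLee11} extend this approach to images. For time series, the consistency of MDL is studied by \citet{DHY16} and by \citet{DavisYau13}, whose analysis also includes a rate for the break points. The argument of \citet{CAL16} follows Yao. It takes six lemmas, places an estimated change point within $(\log n)^2$ observations of each true one, distinguishes three kinds of subregions, and imports Yao's bounds for normal partial sums. It ends with convergence in probability of the numbers of change points, and it defers the case of unequal numbers of variables in the regions.

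The aim of this paper is to prove the almost sure statements without the localization step. Suppose the fitted model has spurious change points. Delete them and insert the true coefficients, but leave the other estimated change points where they are. Every fitted value then moves by only $O(\sqrt{(\log n)/n})$, so the $o(n)$ observations near the boundaries account for only $o(\log n)$ of the change in log-likelihood. It is therefore immaterial how fast the boundaries converge, and they can be rounded to a lattice of mesh about $1/\log n$. Once the coefficients are rounded too, the number of possibilities is a power of $\log n$. Markov's inequality now bounds the gain by $\frac54\log n$, while an extra change point costs $\log_2 n$.

Several ingredients are borrowed. Passing to a convergent subsequence of partitions is the device of \citet{DLR06} and \citet{CAL16}. Comparing an overfitted model with a pruned version of itself is familiar in change point analysis \citep[cf.][]{DavisYau13}. Markov's inequality for likelihood ratios over a discrete family is the basic tool of \citet{BarronCover91}, and shrinking an estimate toward the truth to exploit convexity is standard in M-estimation \citep[e.g.,][]{vdG02}. The contribution here is the rounding step, which replaces both the localization and the sharp maximal inequalities.

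Section~\ref{sec:models} sets up the models and Section~\ref{sec:mdl} recalls the criterion. Section~\ref{sec:theory} states the assumptions and results, and Section~\ref{sec:conclusion} offers closing comments. All proofs are given in the Appendix.

\section{Partition-wise Linear, Logistic and Probit Models}
\label{sec:models}

The data are $(\bx_i',y_i)$, $i=1,\dots,n$, with $\bx_i=(1,x_{i,1},\dots,x_{i,P})'$. The $\bx_i$ are nonrandom and may depend on $n$; random predictors are treated in Corollary~\ref{cor:random}. Let $\cD\subseteq\{1,\dots,P\}$, of size $D\ge1$, index the predictors that are searched for change points.

As in \citet{CAL16}, a change point with relative location $\lambda$ separates the $\lfloor\lambda n\rfloor$ smallest values of a predictor from the others. Accordingly, let $u_{i,b}$ be the rank of $x_{i,b}$ among $x_{1,b},\dots,x_{n,b}$ divided by $n$, with ties broken in any way, and put $u_i=(u_{i,b})_{b\in\cD}$. A \emph{box} is a product of $D$ nonempty intervals $(a_b,c_b]\subseteq(0,1]$. For a box $Q$, the notation $i\in Q$ means $u_i\in Q$.

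A partition-wise model $\cF$ specifies a set $\cB\subseteq\cD$ of size $B$, numbers of change points $\cL=(l_b)_{b\in\cB}$, and locations $\Lambda=(\lambda_{z,b})$, where
\[
0=\lambda_{0,b}<\lambda_{1,b}<\dots<\lambda_{l_b,b}<\lambda_{l_b+1,b}=1,\qquad b\in\cB .
\]
The change points cut $(0,1]^D$ into boxes $\cR_1,\dots,\cR_R$, called regions and numbered lexicographically. For each region, $\cF$ also specifies a set $S_r\subseteq\{0,\dots,P\}$ of $s_r$ variables and a vector $\beta_r\in\mathbb{R}^{P+1}$ that vanishes outside $S_r$. The \emph{linear predictor} of $\cF$ is the vector $f\in\mathbb{R}^n$ with
\[
f_i=\bx_i'\beta_r,\qquad i\in\cR_r .
\]
In the linear model,
\begin{equation}
\label{eq:linear}
y_i=f_i+\varepsilon_i,\qquad \varepsilon_1,\varepsilon_2,\dots\ \text{i.i.d. } N(0,\sigma^2),
\end{equation}
with $\sigma^2>0$ unknown. In the logistic and probit models, $y_1,\dots,y_n\in\{0,1\}$ are independent and
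\begin{equation}
\label{eq:binary}
\Pr(y_i=1)=G(f_i),
\end{equation}
where $G(t)=e^t/(1+e^t)$ or $G$ is the standard normal distribution function $\Phi$, respectively. Binary samples of different sizes may depend on one another in any way.

\section{Partition and Variable Selection Using MDL}
\label{sec:mdl}

\subsection{Linear Regression}
Let $n_r$ be the number of observations in $\cR_r$, and $n_{z,b}$ the number with $\lambda_{z-1,b}<u_{i,b}\le\lambda_{z,b}$. \citet{CAL16} assign to $\cF$ the code length
\begin{align*}
\CL(\cF)={}&B\log_2P+\sum_{b\in\cB}\Big[\log_2(B+1)+\log_2(l_b+1)+\sum_{z=1}^{l_b+1}\log_2n_{z,b}\Big]\\
&+\sum_{r=1}^R\Big[\log_2R+\frac{s_r}{2}\log_2n_r\Big].
\end{align*}
With $\log$ the natural logarithm and $\|\cdot\|$ the Euclidean norm, their criterion for model~\eqref{eq:linear} is
\begin{equation}
\label{eq:mdlreg}
\MDL_{\rm reg}(\cF)=\CL(\cF)+\frac n2\log\Big(\frac1n\|y-f\|^2\Big).
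\end{equation}

\subsection{Logistic and Probit Regression}
For model~\eqref{eq:binary} the criterion is
\begin{equation}
\label{eq:mdlbin}
\MDL_{\rm bin}(\cF)=\CL(\cF)+\ell(f),\qquad \ell(f)=\sum_{i=1}^n\rho_i(f_i),
\end{equation}
where $\rho_i(t)=-y_i\log G(t)-(1-y_i)\log(1-G(t))$. The notation $\ell$ is used in the linear model as well, with $\rho_i(t)=(y_i-t)^2/(2\sigma^2)$. In all three models $\ell$ is thus the negative log-likelihood, up to a constant.

\section{Large-Sample Theory}
\label{sec:theory}

The asymptotic framework is that of \citet{CAL16}. The predictors are bounded, $|\bx_i|_\infty\le M_0$. The true parameters $\cB^0$, $\cL^0$, $\Lambda^0$ and $\beta^0_j$ are fixed, with $l_b^0\ge1$ for $b\in\cB^0$, and the regions of $\Lambda^0$ are denoted by $\cR_j^0$. A number $\delta>0$ smaller than all true spacings is given, and a \emph{candidate} is a model with
\[
\lambda_{z,b}-\lambda_{z-1,b}\ge\delta,\qquad b\in\cB,\quad 1\le z\le l_b+1 .
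\]
No bound is placed on its coefficients. The sets $S_r$ may be arbitrary, or confined to a fixed family that includes the true ones. To accommodate thresholds on the original scale of the predictors, the locations that generate the sample of size $n$ are allowed to be any nonrandom sequence tending to $\Lambda^0$. The linear predictor that generates the sample is $f^0$.

Two identifiability conditions are assumed throughout.
\begin{itemize}
\item[(A1)] For every fixed box $Q$, the smallest eigenvalue of $n^{-1}\sum_{i\in Q}\bx_i\bx_i'$ has a positive lower limit.
\item[(A2)] Every true change point separates at least one pair of regions that share a face and have different coefficient vectors.
\end{itemize}
Condition (A1) is a version for boxes of the usual design condition in regression with breaks \citep[cf.][]{BaiPerron98}. \citet{CAL16} list no such conditions, but they rely on identifiability when they assert, in their Lemma~1, that a region straddling a true change point has a positive limiting bias.

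Neither condition can simply be dropped, for any estimator. If (A2) fails, a change point can be deleted without altering the law of the data. As for (A1), suppose that $\bx_i'\gamma=0$ throughout a box for some $\gamma\ne0$, as happens when a searched predictor has an atom. The model with coefficient $\gamma$ on a smaller box and $0$ elsewhere satisfies (A2), yet it gives the same law wherever the smaller box is placed.

The estimator $\hat\cF$, with components $\hat\cB,\hat\cL,\hat\Lambda,\hat S_r,\hat\beta_r$, minimizes \eqref{eq:mdlreg} or \eqref{eq:mdlbin} over the candidates that agree with whatever is assumed known. Since a binary likelihood need not attain its maximum, any such candidate whose criterion is within $1$ of the infimum is accepted as $\hat\cF$.

\begin{theorem}
\label{thm:known}
Let $\cL^0$, or merely the total number of change points, be known. In the linear, logistic and probit models,
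\[
\hat\Lambda\to\Lambda^0\quad\text{with probability one}\quad(n\to\infty).
\]
In the linear model it suffices that the errors be i.i.d.\ with mean zero and variance $\sigma^2\in(0,\infty)$.
\end{theorem}

The main result dispenses with any knowledge of the number of change points.

\begin{theorem}
\label{thm:unknown}
Let $\cL^0$ be unknown, and let $\cB^0$ be known or unknown. In the normal linear, logistic and probit models, with probability one,
\[
(\hat\cB,\hat\cL)=(\cB^0,\cL^0)\quad\text{for all large } n,\qquad\text{and}\qquad\hat\Lambda\to\Lambda^0 .
\]
\end{theorem}

Theorem~4.2 and Corollary~4.1 of \citet{CAL16} are the linear and probit cases with $\cB^0$ known. There one may take $\cD=\cB^0$, so that (A1) concerns only boxes in those coordinates. The results carry over to random designs.

\begin{corollary}
\label{cor:random}
Let the vectors $(x_{i,1},\dots,x_{i,P})$ be i.i.d.\ with a density that is positive on a bounded open rectangle and zero elsewhere, and with marginal distribution functions $H_b$. Let the model hold conditionally on the predictors, and assume {\rm(A2)}. Then both theorems hold. They also hold if the true change points are fixed thresholds $\tau_{z,b}$ for the predictor values, with $\lambda^0_{z,b}=H_b(\tau_{z,b})$.
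\end{corollary}

\section{Conclusion}
\label{sec:conclusion}

Strong consistency of the MDL partition follows from a crude bound on the fitted coefficients and a comparison of the fitted model with its pruned version. The only sharp constant in the proof comes from the fact that a likelihood ratio has mean one. For this reason the logistic model requires no more work than the normal model. The proof does use the fixed minimum spacing $\delta$, which is part of the definition of the estimator.

\appendix
\section{Appendix}

The letters $c$ and $C$ denote positive constants that do not depend on $n$ and may change from line to line. Three elementary facts are used in both proofs.

\medskip\noindent\emph{The penalty.} A candidate has at most $\delta^{-D}$ regions, and each of them contains a cell of the fixed lattice of mesh $1/\lceil2/\delta\rceil$. By (A1), applied to the intercept on these finitely many cells, all $n_r$ and $n_{z,b}$ lie between $cn$ and $n$ for large $n$. Hence, uniformly over candidates,
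\begin{equation}
\label{eq:penalty}
\CL(\cF)=\kappa(\cF)\log_2n+O(1),\qquad \kappa(\cF)=\sum_{b\in\cB}(l_b+1)+\frac12\sum_{r}s_r\le C .
\end{equation}

\noindent\emph{The loss.} The second derivative $\rho_i''$ is positive and continuous. It equals $1/\sigma^2$ in the linear model and $G(1-G)$ in the logistic model. In the probit model $\rho_i(t)=-\log\Phi(\pm t)$, and $(-\log\Phi)''(t)=\{\Phi'(t)/\Phi(t)\}\,E[t-Z\mid Z<t]>0$ for $Z\sim N(0,1)$. So $\ell$ is convex, and $c\le\rho_i''\le C$ on any given bounded interval, uniformly in $i$ and $y_i$. The score vector $\xi=-\nabla\ell(f^0)$ has independent, centered entries. They equal $\varepsilon_i/\sigma^2$ in the linear model and are uniformly bounded in the binary models.

\medskip\noindent\emph{The basic inequality.} With probability one, every sequence of competing candidates $\cF$ whose linear predictors satisfy $\|f-f^0\|=o(\sqrt n)$ obeys
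\begin{equation}
\label{eq:basic}
\ell(\hat f)-\ell(f)\le\{\kappa(\cF)-\kappa(\hat\cF)\}\log_2n+o(\log n).
\end{equation}
In the binary models this is immediate from \eqref{eq:mdlbin} and \eqref{eq:penalty}. In the linear model put $d=\CL(\cF)-\CL(\hat\cF)+1=O(\log n)$. By \eqref{eq:mdlreg}, $\ell(\hat f)\le e^{2d/n}\ell(f)$. On the almost sure event that $\|\varepsilon\|^2/n\to\sigma^2$ one has $\ell(f)/n\to1/2$. Hence $\ell(\hat f)-\ell(f)\le(e^{2d/n}-1)\ell(f)=d+o(\log n)$, which gives \eqref{eq:basic}.

\section*{Proof of Theorem~\ref{thm:known}}

Two lemmas precede the proof. Call $v\in\mathbb{R}^n$ \emph{$k$-piecewise} if there are at most $k$ disjoint boxes $Q$, with vectors $\gamma_Q$, such that $v_i=\bx_i'\gamma_Q$ for $i\in Q$ and $v_i=0$ outside these boxes.

\begin{lemma}
\label{lem:noise}
Let $\xi_1,\dots,\xi_n$ be independent and centered, and either all $N(0,K^2)$ or all bounded by a constant $K$. With probability one, for all large $n$, all $k$ and all $k$-piecewise $v$,
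\[
|\ip{\xi}{v}|\le C\sqrt{k\log n}\,\|v\| .
\]
\end{lemma}

\begin{proof}
Boxes determine at most $n^{2D}$ nonempty sets $I$ of observations. For each $I$, fix an orthonormal basis of the space of vectors $(\bx_i'\gamma\,1\{i\in I\})_{i\le n}$, whose dimension is at most $P+1$. Every unit vector $e$ satisfies $\Pr(|\ip{\xi}{e}|>t)\le2\exp\{-t^2/(2K^2)\}$, by the normal tail bound or the inequality of \citet{Hoeffding63}. Take $t^2=2K^2(2D+2)\log n$. The probability that $|\ip{\xi}{e}|>t$ for some basis vector is at most $2(P+1)n^{-2}$, so almost surely this happens for only finitely many $n$. A $k$-piecewise vector lies in the span of at most $k(P+1)$ mutually orthogonal basis vectors, and the Cauchy--Schwarz inequality gives the claim.
\end{proof}

Fix an outcome for which \eqref{eq:basic} holds and Lemma~\ref{lem:noise} holds for the scores. Call a subsequence \emph{stable} if along it $\hat\cB$, $\hat\cL$ and all $\hat S_r$ are constant and $\hat\Lambda$ converges. Denote the limit by $\Lambda^*$, which again has spacings at least $\delta$, and its regions by $\cR_r^*$. Every subsequence has a stable subsequence, so it suffices to prove the theorems along stable subsequences.

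\begin{lemma}
\label{lem:crude}
Along a stable subsequence,
\begin{itemize}
\item[(i)] $\|\hat f-f^0\|=O(\sqrt{\log n})$;
\item[(ii)] $\|\hat\beta_r-\beta_j^0\|=O(\sqrt{(\log n)/n})$ whenever $\cR_r^*$ meets $\cR_j^0$;
\item[(iii)] every change point of $\Lambda^0$ is a change point of $\Lambda^*$, on the same predictor.
\end{itemize}
\end{lemma}

\begin{proof}
The vector $v=\hat f-f^0$ is $k$-piecewise with $k\le\delta^{-2D}$. If $\cR_r^*$ meets $\cR_j^0$, their intersection is a box. On a fixed smaller box strictly inside it, $v_i=\bx_i'(\hat\beta_r-\beta_j^0)$ for large $n$. Thus (A1) gives
\begin{equation}
\label{eq:coef}
\|\hat\beta_r-\beta_j^0\|\le C\|v\|/\sqrt n .
\end{equation}
Put $t=1/(1+\max_r\|\hat\beta_r\|)$, so that $tv$ has bounded entries. Taylor's formula, convexity, and \eqref{eq:basic} with the true model as competitor give
\[
c\|tv\|^2-\ip{\xi}{tv}\le\ell(f^0+tv)-\ell(f^0)\le t\{\ell(\hat f)-\ell(f^0)\}\le C\log n .
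\]
By Lemma~\ref{lem:noise}, $\|tv\|=O(\sqrt{\log n})$. Every $\cR_r^*$ meets some $\cR_j^0$, so \eqref{eq:coef} yields $1=t+t\max_r\|\hat\beta_r\|\le Ct+o(1)$. Hence $t$ stays away from zero. This proves (i), and (ii) follows from \eqref{eq:coef}.

Suppose a true change point is absent from $\Lambda^*$. By (A2) it separates adjacent regions $\cR_j^0$ and $\cR_{j'}^0$ with $\beta_j^0\ne\beta_{j'}^0$. No cutting hyperplane of $\Lambda^*$ contains their common face, so some point of that face is interior to a region $\cR_r^*$. This region meets both $\cR_j^0$ and $\cR_{j'}^0$. By (ii), $\hat\beta_r$ then has two different limits, which is absurd.
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm:known}]
By Lemma~\ref{lem:crude}(iii), $\Lambda^*$ contains $\Lambda^0$. They have the same number of change points, so they are equal.

It remains to treat nonnormal errors in the linear model. For $M\in\mathbb{N}$ write $\varepsilon_i=\zeta_i+\eta_i$, where $\zeta_i$ is $\varepsilon_i1\{|\varepsilon_i|\le M\}$ minus its mean. Lemma~\ref{lem:noise} applies to $\zeta$, and almost surely $\|\eta\|^2/n\to E\eta_1^2$, which tends to zero as $M\to\infty$. Hence $v=\hat f-f^0$ satisfies $|\ip{\varepsilon}{v}|\le o(\sqrt n)\|v\|$ almost surely. Inequality \eqref{eq:basic} did not use normality, and it gives $\|v\|^2-2\ip{\varepsilon}{v}\le C\log n$. So $\|v\|=o(\sqrt n)$, and by \eqref{eq:coef}, $\hat\beta_r\to\beta_j^0$ whenever $\cR_r^*$ meets $\cR_j^0$. The proof of Lemma~\ref{lem:crude}(iii) needs nothing more.
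\end{proof}

\section*{Proof of Theorem~\ref{thm:unknown}}

One further lemma is needed. Put $m=\lceil\log n\rceil$, and call a box a \emph{lattice box} if its corners lie in $m^{-1}\mathbb{Z}^D$. Let $\cW_n$ be the set of $\lfloor\delta^{-D}\rfloor$-piecewise vectors built from lattice boxes $Q$ and coefficients with $\sqrt n\,\gamma_Q\in\{-m,\dots,m\}^{P+1}$.

\begin{lemma}
\label{lem:markov}
With probability one, for all large $n$ and all $w\in\cW_n$,
\[
\ell(f^0)-\ell(f^0+w)\le\tfrac54\log n .
\]
\end{lemma}

\begin{proof}
For fixed $w$, the variable $\exp\{\ell(f^0)-\ell(f^0+w)\}$ is a likelihood ratio and has mean one. By Markov's inequality the bound fails with probability at most $n^{-5/4}$. The set $\cW_n$ is nonrandom and has $O((\log n)^C)$ elements, so the Borel--Cantelli lemma applies.
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm:unknown}]
Fix an outcome for which Lemma~\ref{lem:markov} holds as well, and a stable subsequence. If $(\hat\cB,\hat\cL)=(\cB^0,\cL^0)$ along it, then $\Lambda^*=\Lambda^0$ by Lemma~\ref{lem:crude}(iii), as required. Suppose instead that $(\hat\cB,\hat\cL)\ne(\cB^0,\cL^0)$.

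\medskip\noindent\emph{Pruning.} By Lemma~\ref{lem:crude}(iii), each $\cR_r^*$ lies in a single true region $\cR^0_{j(r)}$. By part (ii), $\hat\beta_r\to\beta^0_{j(r)}$, so $\beta^0_{j(r)}$ vanishes outside $\hat S_r$. Form a candidate $\cF$ with $\cB=\cB^0$ by keeping only those \emph{estimated} change points that converge to true ones. Its $j$th region is the union of the $\hat\cR_r$ with $j(r)=j$. Give this region the coefficient $\beta_j^0$ and a smallest of the sets $\hat S_r$ with $j(r)=j$. In passing from $\hat\cF$ to $\cF$, the first sum in \eqref{eq:penalty} drops by at least one and the second does not grow. So $\kappa(\hat\cF)-\kappa(\cF)\ge1$.

Let $f$ be the linear predictor of $\cF$ and put $h=\hat f-f$. For $i\in\hat\cR_r$ one has $h_i=\bx_i'(\hat\beta_r-\beta^0_{j(r)})$, so Lemma~\ref{lem:crude} gives
\begin{equation}
\label{eq:sup}
\max_i h_i^2=O\Big(\frac{\log n}{n}\Big),\qquad \|f-f^0\|\le\|h\|+\|\hat f-f^0\|=O(\sqrt{\log n}).
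\end{equation}
Therefore \eqref{eq:basic} applies to $\cF$, and
\begin{equation}
\label{eq:lower}
\ell(f)-\ell(\hat f)\ge\log_2n-o(\log n).
\end{equation}

\noindent\emph{Rounding.} Let $Q_r$ be the largest lattice box contained both in $\hat\cR_r$ and in region $j(r)$ of the model that generates the sample. Then $f=f^0$ on $Q_r$, and the corners of $Q_r$ converge to those of $\cR_r^*$. The complement of $\bigcup_rQ_r$ is thus covered by boundedly many coordinate slabs of width $o(1)$. Since the $u_{i,b}$ are normalized ranks, it holds $o(n)$ observations.

Round each entry of $\hat\beta_r-\beta^0_{j(r)}$ to a nearest multiple of $n^{-1/2}$, and call the result $\gamma_r$. Set $w_i=\bx_i'\gamma_r$ for $i\in Q_r$, and $w_i=0$ outside $\bigcup_rQ_r$. Because $\sqrt n\|\gamma_r\|=O(\sqrt{\log n})$, the vector $w$ belongs to $\cW_n$ for large $n$. Summing separately inside and outside $\bigcup_rQ_r$, and using \eqref{eq:sup},
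\begin{equation}
\label{eq:round}
\|h-w\|^2\le n\cdot O\Big(\frac1n\Big)+o(n)\cdot O\Big(\frac{\log n}{n}\Big)=o(\log n).
\end{equation}

\noindent\emph{Comparison.} Since $f_i=f_i^0$ wherever $w_i\ne0$, Lemma~\ref{lem:markov} gives
\begin{equation}
\label{eq:main}
\ell(f)-\ell(f+w)=\ell(f^0)-\ell(f^0+w)\le\tfrac54\log n .
\end{equation}
Next, $f+w$ and $f^0$ have bounded entries, so convexity and the bound $\rho_i''\le C$ give
\[
\ell(f+w)-\ell(\hat f)\le-\ip{\nabla\ell(f+w)}{h-w}\le\ip{\xi}{h-w}+C\|f+w-f^0\|\,\|h-w\| .
\]
Each $\hat\cR_r\setminus Q_r$ is a union of at most $2D$ disjoint boxes, so $h-w$ is $k$-piecewise with $k$ bounded. By Lemma~\ref{lem:noise}, \eqref{eq:sup} and \eqref{eq:round}, the right side is $O(\sqrt{\log n})\|h-w\|=o(\log n)$. Adding \eqref{eq:main} yields
\[
\ell(f)-\ell(\hat f)\le\tfrac54\log n+o(\log n).
\]
This contradicts \eqref{eq:lower}, because $1/\log2>5/4$.
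\end{proof}

\begin{remark}
The theorem does not depend on the mixture of bases in the criterion. If the likelihood term is also measured in bits, then \eqref{eq:basic} holds with $\log n$ in place of $\log_2n$. If some true region contains several $\cR_r^*$, one of them with $\hat S_r\neq\emptyset$, then $\kappa(\hat\cF)-\kappa(\cF)\ge3/2>5/4$ and the same contradiction results. Otherwise the surplus change points and surplus members of $\hat\cB$ can be deleted without changing $\hat f$. This lowers the criterion by at least $\log_2n-O(1)$, which is impossible for large $n$.
\end{remark}

\section*{Proof of Corollary~\ref{cor:random}}

\begin{proof}
Let $H_{n,b}$ be the empirical distribution function of predictor $b$. Almost surely there are no ties, so $u_{i,b}=H_{n,b}(x_{i,b})$, and $H_{n,b}\to H_b$ uniformly by the Glivenko--Cantelli theorem. Put $U_i=(H_b(x_{i,b}))_{b\in\cD}$. Given a box $Q$, choose a box $Q'$ with rational corners whose closure lies in the interior of $Q$. For large $n$, $U_i\in Q'$ implies $u_i\in Q$. By the strong law, simultaneously for the countably many $Q'$,
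\[
\frac1n\sum_{i=1}^n\bx_i\bx_i'\,1\{U_i\in Q'\}\to E\big[\bx_1\bx_1'\,1\{U_1\in Q'\}\big].
\]
The limit is positive definite, since $\Pr(U_1\in Q')>0$ and hyperplanes have probability zero. Hence (A1) holds almost surely. Finally, $x_{i,b}\le\tau$ is equivalent to $u_{i,b}\le H_{n,b}(\tau)$, so a threshold $\tau$ is a change point with relative location $H_{n,b}(\tau)\to H_b(\tau)$. The theorems therefore apply conditionally on almost every sequence of predictors.
\end{proof}

\begin{thebibliography}{99}

\bibitem[Aue and Lee(2011)]{AueLee11}
Aue, A. and Lee, T. C. M. (2011). On image segmentation using information theoretic criteria. \emph{Annals of Statistics} \textbf{39}, 2912--2935.

\bibitem[Bai and Perron(1998)]{BaiPerron98}
Bai, J. and Perron, P. (1998). Estimating and testing linear models with multiple structural changes. \emph{Econometrica} \textbf{66}, 47--78.

\bibitem[Barron and Cover(1991)]{BarronCover91}
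Barron, A. R. and Cover, T. M. (1991). Minimum complexity density estimation. \emph{IEEE Transactions on Information Theory} \textbf{37}, 1034--1054.

\bibitem[Breiman et~al.(1984)]{Breiman84}
Breiman, L., Friedman, J. H., Olshen, R. A. and Stone, C. J. (1984). \emph{Classification and Regression Trees}. Wadsworth, Belmont.

\bibitem[Cheung et~al.(2016)]{CAL16}
Cheung, R. C. Y., Aue, A. and Lee, T. C. M. (2016). Consistent estimation for partition-wise regression and classification models. arXiv:1601.02596.

\bibitem[Davis et~al.(2016)]{DHY16}
Davis, R. A., Hancock, S. A. and Yao, Y.-C. (2016). On consistency of minimum description length model selection for piecewise autoregressions. \emph{Journal of Econometrics} \textbf{194}, 360--368.

\bibitem[Davis et~al.(2006)]{DLR06}
Davis, R. A., Lee, T. C. M. and Rodriguez-Yam, G. A. (2006). Structural break estimation for nonstationary time series models. \emph{Journal of the American Statistical Association} \textbf{101}, 223--239.

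\bibitem[Davis and Yau(2013)]{DavisYau13}
Davis, R. A. and Yau, C. Y. (2013). Consistency of minimum description length model selection for piecewise stationary time series models. \emph{Electronic Journal of Statistics} \textbf{7}, 381--411.

\bibitem[Ding et~al.(2016)]{Ding16}
Ding, J., Xiang, Y., Shen, L. and Tarokh, V. (2016). Multiple change point analysis: fast implementation and strong consistency. arXiv:1605.00346.

\bibitem[Do et~al.(2026)]{Do26}
Do, L., Do, D. and McKinley, S. A. (2026). Consistency of penalized maximum likelihood estimation for multidimensional change-in-velocity detection. arXiv:2610.04191.

\bibitem[Hoeffding(1963)]{Hoeffding63}
Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. \emph{Journal of the American Statistical Association} \textbf{58}, 13--30.

\bibitem[Liu et~al.(1997)]{Liu97}
Liu, J., Wu, S. and Zidek, J. V. (1997). On segmented multivariate regression. \emph{Statistica Sinica} \textbf{7}, 497--525.

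\bibitem[Oiwa and Fujimaki(2014)]{Oiwa14}
Oiwa, H. and Fujimaki, R. (2014). Partition-wise linear models. In \emph{Advances in Neural Information Processing Systems} \textbf{27}.

\bibitem[van~de Geer(2002)]{vdG02}
van de Geer, S. (2002). M-estimation using penalties or sieves. \emph{Journal of Statistical Planning and Inference} \textbf{108}, 55--69.

\bibitem[Yao(1988)]{Yao88}
Yao, Y.-C. (1988). Estimating the number of change-points via Schwarz' criterion. \emph{Statistics \& Probability Letters} \textbf{6}, 181--189.

\end{thebibliography}

\end{document}
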